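# A SHORT PROOF OF A ZHONG-TYPE COERCIVITY THEOREM FOR NONSMOOTH FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Let $I$ be the sum of a locally Lipschitz functional and a convex, lower semicontinuous, proper functional on a Banach space. Motreanu, Motreanu, and Paşca proved that if the lower limit of $I$ at infinity is finite, then at that level there is a Palais-Smale sequence tending to infinity in norm, for each of Zhong's weights. We obtain their theorem by adding a radial penalty to $I$ and applying the classical Ekeland principle once, in the given norm. No weighted variational principle and no auxiliary distance are involved. As in Suzuki's result for differentiable functionals, the weight need not be continuous.

## 1. Introduction

Throughout, $X$ is a real Banach space and $I:X\to\mathbb R\cup\{+\infty\}$ has the form

$$I=\Phi+\Psi, \tag{1.1}$$

where $\Phi:X\to\mathbb R$ is locally Lipschitz and $\Psi:X\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous (l.s.c.), and proper. Clarke's generalized directional derivative [5] of $\Phi$ is the real number

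$$\Phi^0(u;v)=\limsup_{w\to u,\ t\to0^+}\frac{\Phi(w+tv)-\Phi(w)}{t}. \tag{1.2}$$

We also fix a nondecreasing function $h:[0,+\infty)\to[0,+\infty)$ with

$$\int_0^{+\infty}\frac{dr}{1+h(r)}=+\infty. \tag{1.3}$$

The following Palais-Smale (PS) condition was introduced in [10], where $h$ is assumed continuous as well.

*Definition 1.1.* The functional $I$ satisfies the PS condition if a sequence $(u_n)\subset X$ has a convergent subsequence whenever $I(u_n)$ is bounded and, for some positive numbers $\epsilon_n\to0$,

$$\Phi^0(u_n;v-u_n)+\Psi(v)-\Psi(u_n)\ge-\frac{\epsilon_n}{1+h(\|u_n\|)}\|v-u_n\|,\quad\forall v\in X,\ \forall n. \tag{1.4}$$

For $\Phi\in C^1(X;\mathbb R)$ and $\Psi=0$, this is Zhong's condition [16]. The choices $h=0$ and $h(r)=r$ then give the classical condition and that of Cerami [4], respectively.

For functionals bounded from below, conditions of this kind are known to imply coercivity, that is, $I(u)\to+\infty$ as $\|u\|\to+\infty$. In the case $h=0$, this goes back to Čaklović, Li, and Willem [3] (see also Brézis and Nirenberg [2]), and nonsmooth versions are due to Goeleven [8] and to Motreanu and Motreanu [9]. Zhong [16] treated continuous weights and Gâteaux differentiable l.s.c. functionals. Motreanu, Motreanu, and Paşca [10] established the corresponding result for the class (1.1). They derived it from a theorem on the behavior of $I$ at infinity [10, Theorem 2.3], and our purpose is to give a simpler proof of that theorem.

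The difficulty is that a variational principle has to be applied outside a ball, and the point it yields may lie on the boundary of the ball. In [10], this is overcome by running the construction behind Zhong's weighted principle on a chain of exterior domains and comparing the outcome with a Riemann sum.

The shortest earlier argument we know is Suzuki's proof of Zhong's theorem [12], surveyed in [13]. It needs only one application of a variational principle and dispenses with the continuity of $h$. The principle used there is the extension of Ekeland's theorem to $\tau$-distances [11]. Bao and Khanh [1] and Turinici [14] showed that Zhong's principle is equivalent to Ekeland's. In [15], Turinici derives it by means of a nonsymmetric distance built from the primitive of the weight. Weights can also be removed by Corvellec's change-of-metric principle [6]. The approaches of [6, 12, 15] put the weight into a new distance, whose axioms and completeness properties must then be verified.

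Here the weight goes into the functional instead. We add to $I$ the penalty

$$\epsilon\,\bigl|H(\|x\|)-H(\|z\|)\bigr|,$$

where $H$ is essentially a primitive of $1/(1+h)$ and $z$ is a distant point at which $I$ is close to its lower limit at infinity. By (1.3), the penalty confines the relevant sublevel set to an annulus known in advance. The inner radius keeps us off the boundary of the ball. The outer radius tells us which constant to use in the ordinary Ekeland principle. The slope of the penalty is no larger than the error allowed in (1.4).

Working outside a ball is the idea of [2, 3], and the final convexity step is the usual one, as in [10]. The primitive of the weight appears in [15, 16]. The unit shift in (3.1) below is, as we recall it, a device of [12], and we claim no novelty for it. Our contribution is the use of the two-sided penalty in place of a weighted principle.

Section 2 states the results. It includes the standard proof of Ekeland's principle, so that no step depends on the literature. The main theorem is proved in Section 3.

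## 2. Main results

Our only tool is the following weak form of Ekeland's principle [7].

**THEOREM 2.1.** *Let $(M,d)$ be a complete metric space, let $f:M\to\mathbb R\cup\{+\infty\}$ be l.s.c. and bounded from below, and let $z\in M$ satisfy $f(z)<+\infty$. For each $\sigma>0$ there is $u\in M$ such that*

$$f(u)\le f(z),\qquad f(x)\ge f(u)-\sigma d(x,u),\quad\forall x\in M. \tag{2.1}$$

*Proof.* For $f(y)<+\infty$, put $S(y)=\{x\in M:f(x)+\sigma d(x,y)\le f(y)\}$. This set is closed and contains $y$, and $S(x)\subset S(y)$ whenever $x\in S(y)$. Starting from $y_0=z$, choose $y_k\in S(y_{k-1})$ with $f(y_k)<\inf_{S(y_{k-1})}f+1/k$. Every $x\in S(y_k)$ then satisfies $\sigma d(x,y_k)\le f(y_k)-f(x)<1/k$. By completeness, the nested sets $S(y_k)$ have exactly one common point $u$. Now $u\in S(z)$ and $S(u)\subset\bigcap_kS(y_k)=\{u\}$, which gives (2.1). $\square$

The next statement is [10, Theorem 2.3], without the continuity assumption on $h$.

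**THEOREM 2.2.** *Let $I$ be a functional of the form (1.1) on a Banach space $X$, and let $h:[0,+\infty)\to[0,+\infty)$ be nondecreasing and satisfy (1.3). Suppose that*

$$\alpha:=\liminf_{\|v\|\to+\infty}I(v)\in\mathbb R. \tag{2.2}$$

*Then, given any positive numbers $\epsilon_n\to0$, there is a sequence $(u_n)\subset X$ for which (1.4) holds and*

$$\|u_n\|\to+\infty,\qquad I(u_n)\to\alpha\quad\text{as }n\to+\infty. \tag{2.3}$$

We prove it in Section 3. The coercivity result [10, Corollary 2.4] follows at once.

**COROLLARY 2.3.** *Let $I$ be of the form (1.1) and let $h$ be as in Theorem 2.2. If $I$ satisfies the PS condition of Definition 1.1 and $\liminf_{\|v\|\to+\infty}I(v)>-\infty$, then $I$ is coercive.*

*Proof.* Otherwise (2.2) holds. The sequence given by Theorem 2.2 satisfies (1.4) and has $I(u_n)$ bounded. By (2.3) it has no convergent subsequence, contrary to the PS condition. $\square$

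## 3. Proof of Theorem 2.2

Define

$$H(r)=\int_0^r\frac{ds}{1+h(s+1)},\quad r\ge0. \tag{3.1}$$

This function is continuous and increasing, and it tends to $+\infty$ by (1.3). If $\|x-u\|\le1$, then every $s$ between $\|x\|$ and $\|u\|$ satisfies $s+1\ge\|u\|$. Since $h$ is nondecreasing, we get

$$\bigl|H(\|x\|)-H(\|u\|)\bigr|\le\frac{\|x-u\|}{1+h(\|u\|)}\quad\text{whenever }\|x-u\|\le1. \tag{3.2}$$

Fix $\epsilon>0$. By (2.2), there is $R\ge1/\epsilon$ such that $I\ge\alpha-\epsilon$ on the closed set $M=\{x\in X:\|x\|\ge R\}$. Using (2.2) again and the unboundedness of $H$, choose first $z\in M$ and then $\rho>0$ with

$$I(z)<\alpha+\epsilon,\qquad H(\|z\|)\ge H(R)+2,\qquad H(\rho)\ge H(\|z\|)+2. \tag{3.3}$$

The functional

$$J(x)=I(x)+\epsilon\,\bigl|H(\|x\|)-H(\|z\|)\bigr|$$

is l.s.c. and bounded from below on $M$, and $J(z)=I(z)$. Theorem 2.1 with $\sigma=\epsilon/(1+h(\rho))$ gives $u\in M$ such that $J(u)\le I(z)$ and

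$$J(x)\ge J(u)-\frac{\epsilon}{1+h(\rho)}\|x-u\|,\quad\forall x\in M. \tag{3.4}$$

In particular,

$$\alpha-\epsilon\le I(u)\le J(u)<\alpha+\epsilon. \tag{3.5}$$

Thus $J(u)-I(u)<2\epsilon$, that is, $|H(\|u\|)-H(\|z\|)|<2$. In view of (3.3), this forces

$$R<\|u\|<\rho. \tag{3.6}$$

Hence $u$ is an interior point of $M$, and $h(\|u\|)\le h(\rho)$. For all $x$ sufficiently close to $u$, relations (3.4) and (3.2) therefore yield

$$
\begin{aligned}
I(x)-I(u)&\ge-\frac{\epsilon}{1+h(\rho)}\|x-u\|-\epsilon\,\bigl|H(\|x\|)-H(\|u\|)\bigr|\\
&\ge-\frac{2\epsilon}{1+h(\|u\|)}\|x-u\|.
\end{aligned}
\tag{3.7}
$$

Note that $\Psi(u)$ is finite by (3.5). Let $v\in X$ with $\Psi(v)<+\infty$, and take $x=u+t(v-u)$ in (3.7), with $t\in(0,1)$ small. Convexity gives $\Psi(x)-\Psi(u)\le t(\Psi(v)-\Psi(u))$, so

$$\frac{\Phi(u+t(v-u))-\Phi(u)}{t}+\Psi(v)-\Psi(u)\ge-\frac{2\epsilon}{1+h(\|u\|)}\|v-u\|.$$

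By (1.2), the upper limit of the quotient as $t\to0^+$ is at most $\Phi^0(u;v-u)$. Consequently,

$$\Phi^0(u;v-u)+\Psi(v)-\Psi(u)\ge-\frac{2\epsilon}{1+h(\|u\|)}\|v-u\|. \tag{3.8}$$

This inequality also holds, trivially, when $\Psi(v)=+\infty$.

Finally, let $u_n$ be the point $u$ obtained for $\epsilon=\epsilon_n/2$. Then (3.8) is (1.4). By (3.5) and (3.6), we have $|I(u_n)-\alpha|\le\epsilon_n/2$ and $\|u_n\|>2/\epsilon_n$, which proves (2.3). $\square$

*Remark 3.1.* Up to and including (3.7), we used nothing about $I$ except (2.2) and lower semicontinuity. Suppose that $I$ has these two properties and, instead of being of the form (1.1), is Gâteaux differentiable on its effective domain. Taking $x=u+tw$ in (3.7) and letting $t\to0^+$ gives $\|I'(u)\|(1+h(\|u\|))\le2\epsilon$. The same argument therefore covers the differentiable setting of Zhong [16] and Suzuki [12].
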